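\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A Global Newton Method with Optimal Dimension-Free Complexity for Nonsmooth Vector Fields on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of reaching a singularity of a locally Lipschitz continuous vector field from a remote starting point. We first give a global Newton method with the convergence properties proved in \cite{dOO}, but without assuming a differentiable merit function or a bounded level set. We then bound the number of evaluations needed to reach residual $\varepsilon$ in terms of a condition number $\kappa$, independently of the dimension. The leading term is $2^{O(\kappa)}\log(1/\varepsilon)$ for the deterministic version on regular fields. For the randomized version it is $O(\kappa^4\log(1/\varepsilon))$, under a condition weaker than regularity. Lower bounds show that each estimate is optimal under its hypothesis, the first up to the constant in the exponent and the second up to a constant factor.
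\end{abstract}

\section{Introduction}\label{sec:int}

Let $X$ be a locally Lipschitz continuous vector field on a Riemannian manifold. We look for a singularity of $X$, that is, a point where $X$ vanishes. The nonsmooth Newton method of \cite{QiSun} was extended to this setting in \cite{dOF}, and damped Newton methods for smooth fields were studied in \cite{BFF,BFFY}. De Oliveira and Oliveira \cite{dOO} joined the two by a line search on $\varphi=\frac12\|X\|^2$. Their main theorem gives convergence of order $1+\mu$ to any accumulation point at which $X$ is regular and satisfies a semismoothness inequality. It assumes a bounded level set and a continuously differentiable $\varphi$. The latter assumption fails in general even for the absolute value fields tested in \cite{dOO}. Moreover, the theorem gives no bound on the work done before fast convergence starts.

The quantitative results known to us concern other situations. The global rates for semismooth Newton methods in \cite{LeAP,Lazy} rely on an objective function, and the results of \cite{CD,Roubal} are local or semilocal. Optimal Gauss--Newton methods for smooth systems are studied in \cite{YG}. In \cite{JR} it is shown that derivatives do not accelerate the computation of fixed points of contractions, which gives a lower bound linear in the condition number used here. For scalar Lipschitz functions, the method of Goldstein \cite{Goldstein}, carried to manifolds in \cite{GH}, has randomized versions with dimension-free complexity \cite{Davis,Zhang}. Their rate is optimal for noisy gradients \cite{CMO}, while deterministic methods admit no dimension-free bound \cite{Jordan}.

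Our aim is to remove the two assumptions on $\varphi$ and to determine the cost of the global phase. We replace the damped Newton step by a nested sequence of chord corrections, which uses one generalized derivative per iteration, and we add an optional sampling step. Let $\kappa$ be a condition number for the convex hull of nearby derivatives of $X$. Up to a term independent of $\varepsilon$, the deterministic version reaches $\|X\|\le\varepsilon$ with $2^{O(\kappa)}\log(1/\varepsilon)$ evaluations, in every dimension. We prove that every deterministic method, including that of \cite{dOO}, needs $2^{\Omega(\kappa)}\log(1/\varepsilon)$ evaluations, even on $C^\infty$ regular fields and with access to all derivatives. Sampling lowers the expected cost to $O(\kappa^4\log(1/\varepsilon))$, and needs regularity only in the direction of the residual. Under that hypothesis we prove a matching lower bound for all randomized methods. On the smaller class of regular fields our randomized lower bound is only of order $\kappa^2$.

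Several ingredients are borrowed. The corrections are a finite form of the method of continuity; see \cite{Gaponenko} for nested iterations of this type for monotone equations. Sampling a derivative on a randomly perturbed segment comes from \cite{Davis,Zhang}, and we analyze it like the perceptron \cite{Novikoff}. In $\R^n$, with $\kappa$ known, the exponent $4$ can also be obtained by restarting the method of \cite{Davis} on $\|X\|$. The lower bounds use resisting oracles \cite{Nemirovsky}, potential theory for Krylov methods \cite{DTT} and randomly rotated chains \cite{Carmon}. To our knowledge, the deterministic upper bound and the three lower bounds are new.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:pre} introduces the assumptions. The method and its convergence and complexity theorems are in Section~\ref{sec:met}. Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:con} lists what remains open.

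\section{Notations and Definitions}\label{sec:not}

Throughout, $\M$ is a connected and complete smooth Riemannian manifold of dimension $n$, with distance $d$, open balls $B_\rho(p)$ and Levi--Civita connection $\nabla$. The adjoint of a linear map $V$ is $V^*$. For nearby points, $P_{pq}$ is the parallel transport along the minimal geodesic from $p$ to $q$.

Let $X$ be a locally Lipschitz continuous vector field. By the Rademacher theorem, $\nabla X(q)$ exists for almost every $q$. The following notions are taken from \cite{Clarke,dOF}.

\begin{definition}
The Clarke generalized covariant derivative $\partial X(p)$ is the convex hull of all limits of $P_{qp}\nabla X(q)P_{pq}$ as $q\to p$ through points of differentiability. The field $X$ is regular at $p$ if every $V\in\partial X(p)$ is non-singular. The point $p$ is stationary if $V^*X(p)=0$ for some $V\in\partial X(p)$.
\end{definition}

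By the chain rule, stationarity means that zero is a Clarke subgradient of $\varphi$. We shall compute in tangent spaces. For $v\in T_p\M$, let $\Pi_p(v)$ be the parallel transport along $t\mapsto\exp_p(tv)$, $0\le t\le1$, and put
\[
F_p(v):=\Pi_p(v)^{-1}X(\exp_pv)\in T_p\M .
\]
Then $F_p$ is locally Lipschitz continuous, $F_p(0)=X(p)$ and $\|F_p(v)\|=\|X(\exp_pv)\|$. With $\partial F_p$ denoting the Clarke Jacobian, define the compact convex set
\[
\K_\rho(p):=\conv\bigcup_{\|v\|\le\rho}\partial F_p(v).
\]
The mean value theorem \cite[Proposition 2.6.5]{Clarke} states that
\begin{equation}\label{eq:mv}
F_p(v)-F_p(v')\in\K_\rho(p)(v-v'),\qquad \|v\|,\|v'\|\le\rho .
\end{equation}

One \emph{evaluation} at $q$ returns $X(q)$ and an element of $\partial X(q)$, which is $\nabla X(q)$ when this exists. An evaluation at $\exp_pv$ determines $F_p(v)$ and, for almost every $v$, also $DF_p(v)$. Operations that involve only the geometry of $\M$ or linear algebra are not counted.

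\section{Preliminary Results}\label{sec:pre}

The fast local rate will be proved under the following assumption at a point $\bar p$. It is implied by the assumption of the same name in \cite{dOO}; the case $\mu=0$ is covered in Remark~\ref{rem:mu}.
\begin{itemize}
\item[{\bf A1.}] $X$ is regular at $\bar p$, and there are $C_0>0$ and $0<\mu\le1$ such that, for $p$ near $\bar p$ and $V\in\partial X(p)$,
\[
\big\|X(\bar p)-P_{p\bar p}\big[X(p)+V\exp_p^{-1}\bar p\big]\big\|\le C_0\,d(p,\bar p)^{1+\mu}.
\]
\end{itemize}
The complexity bounds need no semismoothness. They use one of two conditions at a point $p$, with constants $L,\lambda,\rho>0$.
\begin{itemize}
\item[{\bf B1.}] Every $W\in\K_\rho(p)$ is non-singular, with $\|W\|\le L$ and $\|W^{-1}\|\le\lambda$.
\item[{\bf B2.}] Every $W\in\K_\rho(p)$ satisfies $\|W\|\le L$ and $\|W^*X(p)\|\ge\|X(p)\|/\lambda$.
\end{itemize}
We call $\kappa:=L\lambda$ the \emph{condition number}. Clearly {\bf B1} implies {\bf B2}. The latter is a nonsmooth Polyak--\L ojasiewicz condition, and it allows singular derivatives and non-isolated singularities. The next lemma shows that {\bf B1} only attaches constants to regularity.

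\begin{lemma}\label{le:const}
We have $\partial F_p(0)=\partial X(p)$ for all $p$. Moreover:
\begin{itemize}
\item[(i)] if $X$ is regular at $\bar p$, and $L>\|V\|$, $\lambda>\|V^{-1}\|$ for all $V\in\partial X(\bar p)$, then there is $\rho>0$ such that {\bf B1} holds at every $p\in B_\rho(\bar p)$;
\item[(ii)] if $\bar p$ is not stationary, then there are $L,\lambda,\rho$ such that {\bf B2} holds at every $p\in B_\rho(\bar p)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $p$ near $\bar p$ and small $v$, the map $F_p$ is differentiable at $v$ exactly when $X$ is differentiable at $\exp_pv$. At $v=0$, the differential of $\exp_p$ is the identity and the covariant derivative of $\Pi_p$ vanishes. Both depend smoothly on $(p,v)$, so
\[
DF_p(v)=\Pi_p(v)^{-1}\nabla X(\exp_pv)\Pi_p(v)+O(\|v\|),
\]
uniformly for $p$ near $\bar p$. This gives $\partial F_p(0)=\partial X(p)$. Since $\partial X(\bar p)$ is convex, it also shows that $P_{p\bar p}\K_\rho(p)P_{\bar pp}$ lies within any prescribed distance of $\partial X(\bar p)$ once $\rho$ and $d(p,\bar p)$ are small. Both items follow, because $\partial X(\bar p)$ is compact and $\|V\|$, the least singular value of $V$ and $\|V^*y\|$ are continuous in $(V,y)$.
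\end{proof}

\begin{remark}\label{rem:compact}
Suppose that $X$ is regular on a compact set $\Omega$. By a finite covering, {\bf B1} holds throughout $\Omega$ for some $\rho>0$, with $L$ and $\lambda$ as close as we wish to the maxima of $\|V\|$ and $\|V^{-1}\|$ over $V\in\partial X(p)$, $p\in\Omega$.
\end{remark}

\section{Global Version of the Newton Method}\label{sec:met}

When $\varphi$ is not differentiable, the Newton direction need not be a descent direction. We therefore correct it while deforming the linear model into $F_p$. Given $p$, a non-singular $V\in\partial X(p)$ and an integer $m\ge0$, put $G(v):=F_p(v)-X(p)-Vv$. For $v,y\in T_p\M$ and $0\le i<m$, define
\begin{equation}\label{eq:C}
S_0(v,y):=V^{-1}y,\qquad S_{i+1}(v,y):=S_i\big(S_i(v,y'),y'\big),\quad\text{where } y':=y-\tfrac1mG(v).
\end{equation}
Computing $S_m$ takes at most $2^m-1$ values of $X$ and no derivative other than $V$. The method reads as follows.

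\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Global Newton method with nested corrections}
\medskip\hrule
\begin{description}
\item[Step 0.] Choose $\ell>0$ and $p_0\in\M$, and set $k=0$.
\item[Step 1.] Put $r_k:=\|X(p_k)\|$. If $r_k=0$, {\bf stop}. Otherwise, put $F:=F_{p_k}$, take $V_k\in\partial X(p_k)$ and set $\alpha=1$. A vector $v$ is called acceptable if, for the current $\alpha$,
\begin{equation}\label{eq:acc}
\|F(v)\|\le(1-\alpha^2/2)\,r_k .
\end{equation}
\item[Step 2.] If $V_k$ is non-singular, compute $v=S_m(0,-\alpha X(p_k))$ from \eqref{eq:C}, with $p=p_k$, $V=V_k$ and $2^m=\alpha^{-2}$. If $v$ is acceptable, go to {\bf Step 5}.
\item[Step 3.] (Randomized version only.) Set $g=0$ and repeat $\alpha^{-2}$ times:
\begin{itemize}
\item[(a)] draw $w$ uniformly from the unit vectors with $\big\|w+g/\|g\|\big\|\le\alpha$, or from all unit vectors if $g=0$;
\item[(b)] put $v=(\alpha r_k/\ell)w$, and go to {\bf Step 5} if $v$ is acceptable;
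\item[(c)] draw $t$ uniformly from $[0,1]$ and set $g\gets g+DF(tv)^*X(p_k)/r_k$.
\end{itemize}
\item[Step 4.] Set $\alpha\gets\alpha/2$ and go to {\bf Step 2}.
\item[Step 5.] Set $p_{k+1}=\exp_{p_k}v$ and $k\gets k+1$, and go to {\bf Step 1}.
\end{description}
\hrule
\end{algorithm}

\begin{remark}
The first trial in each iteration is the Newton step $-V_k^{-1}X(p_k)$. Steps 2 and 3 together use at most $3\alpha^{-2}$ evaluations for each value of $\alpha$. The derivative in Step 3(c) exists with probability one; if it does not, $g$ is left unchanged. The method does not use $\lambda$ or $\rho$, and the scale $\ell$ enters only the randomized version.
\end{remark}

The first lemma shows that Step 2 succeeds for small $\alpha$. The error does not accumulate along the recursion, because all the intermediate maps obey the same inverse bound.

\begin{lemma}\label{le:det}
Suppose that {\bf B1} holds at $p_k$. If $\alpha\le2^{-5\kappa}$ and $3\lambda\alpha r_k\le\rho$, then the vector computed in Step 2 is acceptable.
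\end{lemma}
\begin{proof}
Here $m\ge10\kappa$. Put $H_i(v):=V_kv+(i/m)G(v)$. The set $\K_\rho(p_k)$ is convex and contains $V_k$. Hence \eqref{eq:mv} gives, for $\|v\|,\|v'\|\le\rho$,
\begin{equation}\label{eq:H}
\|v-v'\|\le\lambda\|H_i(v)-H_i(v')\|,\qquad\|G(v)-G(v')\|\le2L\|v-v'\|.
\end{equation}
We prove the following by induction on $i\le m$: if $e:=\|H_i(v)-y\|$ satisfies $\|v\|+3\lambda e\le\rho$, then $v^+:=S_i(v,y)$ satisfies
\begin{equation}\label{eq:ind}
\|H_i(v^+)-y\|\le e/2,\qquad\|v^+-v\|\le3\lambda e/2 .
\end{equation}
This is clear for $i=0$. Assume it for $i$, and let $e=\|H_{i+1}(v)-y\|=\|H_i(v)-y'\|$. The vector $v':=S_i(v,y')$ has $e':=\|H_i(v')-y'\|\le e/2$ and
\[
\|v'\|+3\lambda e'\le\|v\|+3\lambda e\le\rho .
\]
So the induction hypothesis applies again, and $v^+=S_i(v',y')$ satisfies $\|H_i(v^+)-y'\|\le e/4$ and $\|v^+\|\le\rho$. Now \eqref{eq:H} yields $\|v^+-v\|\le5\lambda e/4$, and then
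\[
\|H_{i+1}(v^+)-y\|\le\|H_i(v^+)-y'\|+\frac{\|G(v^+)-G(v)\|}{m}\le\frac e4+\frac{5\kappa e}{2m}\le\frac e2 .
\]
This proves \eqref{eq:ind}. Take $i=m$, $v=0$ and $y=-\alpha X(p_k)$. Since $H_m=F-X(p_k)$, we get $\|F(v^+)-(1-\alpha)X(p_k)\|\le\alpha r_k/2$. Thus $\|F(v^+)\|\le(1-\alpha/2)r_k$, which implies \eqref{eq:acc}.
\end{proof}

Step 3 succeeds at a much larger value of $\alpha$, and under the weaker condition.

\begin{lemma}\label{le:ran}
Suppose that {\bf B2} holds at $p_k$ and that $\alpha r_k\le\ell\rho$. Conditionally on the past, Step 3 finds no acceptable vector with probability at most $\big(\alpha\lambda(L+\ell)^2/\ell\big)^2$. For $\ell=L$, this bound equals $(4\kappa\alpha)^2$.
\end{lemma}
\begin{proof}
Write $r=r_k$, $u=X(p_k)/r$, $\delta=\alpha r/\ell$ and $N=\alpha^{-2}$. By the theorems of Rademacher and Fubini, for almost every unit vector $w$ the map $F$ is differentiable at almost every point of the segment $[0,\delta w]$. For such $w$, put $y:=F(\delta w)-F(0)$ and $h:=DF(t\delta w)^*u$. Then $\langle u,y\rangle=\delta\,\E_t\langle h,w\rangle$, $\|y\|\le L\delta$ and $\|h\|\le L$. If $\delta w$ is rejected, then
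\[
(1-\alpha^2/2)r<\|ru+y\|\le r+\langle u,y\rangle+\frac{\|y\|^2}{2r},
\]
so $-\E_t\langle h,w\rangle\le\alpha\ell/2+\alpha L^2/(2\ell)$. By the choice of $w$ in Step 3(a), it follows that
\begin{equation}\label{eq:margin}
\E_t\langle h,g\rangle\le\nu\|g\|,\qquad\nu:=\frac{\alpha(L+\ell)^2}{2\ell}.
\end{equation}

Let $g_i$ be the value of $g$ after $i$ rejections, with $g_i:=0$ if one of the first $i$ trials is accepted. Put $a_i:=(\E\|g_i\|^2)^{1/2}$. By \eqref{eq:margin}, $a_{i+1}^2\le a_i^2+2\nu a_i+L^2$. Induction gives $a_i\le i\nu+L\sqrt i$, and therefore
\[
a_N\le N(\nu+\alpha L)\le N\alpha(L+\ell)^2/\ell .
\]
If all $N$ trials are rejected, then $g_N=NW^*u$, where $W\in\K_\rho(p_k)$ is the average of the sampled derivatives. In that event $\|g_N\|\ge N/\lambda$ by {\bf B2}. The Markov inequality bounds its probability by $(\lambda a_N/N)^2$.
\end{proof}

By Lemmas~\ref{le:const}, \ref{le:det} and \ref{le:ran}, an iteration that starts at a regular point always ends. In the randomized version, an iteration that starts at a non-stationary point ends with probability one.

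\subsection{Global Convergence Analysis}

We can now obtain the conclusions of \cite[Theorems 19 and 20]{dOO} with no hypothesis on $\varphi$, on its level sets or on the search directions.

\begin{theorem}\label{th:conv}
Let $X$ be a locally Lipschitz continuous vector field on $\M$, and let $\{p_k\}$ be an infinite sequence generated by either version of Algorithm~\ref{alg}.
\begin{itemize}
\item[(i)] If $X$ is regular at an accumulation point $p_*$, then $X(p_*)=0$ and $p_k\to p_*$. The residuals $r_k$ converge Q-linearly, and the number of evaluations per iteration is bounded.
\item[(ii)] If {\bf A1} holds at an accumulation point $p_*$, then $p_{k+1}=\exp_{p_k}(-V_k^{-1}X(p_k))$ for all large $k$, and $p_k\to p_*$ with order $1+\mu$.
\item[(iii)] In the randomized version, with probability one every accumulation point is stationary.
\end{itemize}
Items (i) and (ii) hold for every outcome of the random draws.
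\end{theorem}
\begin{proof}
(i) By Lemma~\ref{le:const}, {\bf B1} holds on a ball $B_\rho(p_*)$. Let $\alpha_*$ be a power of $1/2$ not exceeding $\min\{2^{-5\kappa},\rho/(3\lambda r_0)\}$. The residuals decrease, so by Lemma~\ref{le:det} every iteration that starts in this ball ends with $\alpha\ge\alpha_*$. It uses a bounded number of evaluations and gives $r_{k+1}\le(1-\alpha_*^2/2)r_k$. There are infinitely many such iterations. Hence $r_k\to0$ and $X(p_*)=0$. Applying \eqref{eq:mv} at $p_*$, we obtain
\begin{equation}\label{eq:growth}
d(p,p_*)\le\lambda\|X(p)\|,\qquad p\in B_\rho(p_*).
\end{equation}
For $p_k$ in the ball, we have $\|V_k^{-1}\|\le\lambda$ and $\|G(v)\|\le2L\|v\|$ for $\|v\|\le\rho$, and $m$ is bounded. Induction in \eqref{eq:C} gives $S_i(v,y)=O(\|v\|+\|y\|)$ for small arguments, uniformly in $k$. So the trial vectors of Step 2 are $O(r_k)$, as are those of Step 3. By \eqref{eq:growth}, if $k$ is large and $p_k\in B_\rho(p_*)$, then $d(p_{k+1},p_*)=O(r_k)<\rho$. Thus the sequence eventually stays in the ball, and (i) follows.

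(ii) By (i), $p_k\to p_*$ and $X(p_*)=0$. Put $d_k=d(p_k,p_*)$, $v_*=\exp_{p_k}^{-1}p_*$ and $v=-V_k^{-1}X(p_k)$. For large $k$, {\bf A1} gives $\|v-v_*\|\le\lambda C_0d_k^{1+\mu}$. Since $F(v_*)=0$, inequality \eqref{eq:growth} gives
\[
\|F(v)\|\le L\lambda C_0d_k^{1+\mu}\le L\lambda^2C_0d_k^{\mu}\,r_k .
\]
The right-hand side is eventually at most $r_k/2$, so the first trial is accepted. Using \eqref{eq:growth} once more, we get $d_{k+1}\le L\lambda^2C_0d_k^{1+\mu}$.

(iii) By Lemma~\ref{le:const}, countably many balls cover the non-stationary points, in such a way that on each ball {\bf B2} holds and $\|X\|$ is bounded away from zero. Fix one of them. By Lemma~\ref{le:ran}, there is $q<1$ such that every iteration starting in this ball gives $r_{k+1}\le qr_k$ with conditional probability at least $1/2$. By the conditional Borel--Cantelli lemma, infinitely many visits to the ball would almost surely force $r_k\to0$, which is incompatible with these visits. So almost surely each ball is visited finitely often.
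\end{proof}

\begin{remark}\label{rem:mu}
If the inequality in {\bf A1} holds with $\mu=0$ and $2L\lambda^2C_0\le1$, the same proof gives full Newton steps and $d_{k+1}\le d_k/2$. The proof in \cite{dOO} also needs a small constant when $\mu=0$. If $C_0$ can be taken arbitrarily small, the convergence is Q-superlinear.
\end{remark}

\subsection{Complexity Analysis}

The following theorem bounds the cost of the global phase. No accumulation point is assumed, and the level set may be unbounded.

\begin{theorem}\label{th:comp}
Let $X$ be a locally Lipschitz continuous vector field on $\M$, let $0<\varepsilon<r_0$, and put $\Omega_0:=\{p\in\M:\|X(p)\|\le r_0\}$. Let $T_\varepsilon$ be the number of evaluations that Algorithm~\ref{alg} makes until $r_k\le\varepsilon$. There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] If {\bf B1} holds on $\Omega_0$, then every run of either version satisfies
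\[
T_\varepsilon\le C\left(2^{20\kappa}\Big\lceil\log_2\frac{r_0}{\varepsilon}\Big\rceil+\Big(\frac{\lambda r_0}{\rho}\Big)^4\right).
\]
\item[(ii)] If {\bf B2} holds on $\Omega_0$, then the randomized version with $\ell=L$ satisfies
\[
\E\,T_\varepsilon\le C\left(\kappa^4\Big\lceil\log_2\frac{r_0}{\varepsilon}\Big\rceil+\Big(\frac{r_0}{L\rho}\Big)^4\right).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Fix $b=2^{-j}r_0$ and consider the iterations with $b/2<r_k\le b$. Let $\beta$ be the largest power of $1/2$ that does not exceed $\min\{2^{-5\kappa},\rho/(3\lambda b)\}$ in case (i), or $\min\{1/(16\kappa),L\rho/b\}$ in case (ii). Call an iteration good if it ends with $\alpha\ge\beta$. A good iteration costs at most $1+4\beta^{-2}$ evaluations. Since $(1-\beta^2/2)^{2/\beta^2}<1/2$, at most $2\beta^{-2}$ of the iterations under consideration are good.

In case (i), all of them are good by Lemma~\ref{le:det}, and their total cost is at most $10\beta^{-4}$. In case (ii), Lemma~\ref{le:ran} shows that each value $\alpha\le\beta$ fails with conditional probability at most $1/16$. So the conditional expected cost of an iteration is at most
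\[
1+4\beta^{-2}+3\beta^{-2}\sum_{i\ge1}4^i16^{-i}\le6\beta^{-2}.
\]
Each iteration is good with conditional probability at least $15/16$, so their expected number is at most $3\beta^{-2}$. Their expected total cost is thus at most $18\beta^{-4}$.

Finally, $\beta^{-4}\le16\big(2^{20\kappa}+(3\lambda b/\rho)^4\big)$ in case (i), and $\beta^{-4}\le16\big((16\kappa)^4+(b/(L\rho))^4\big)$ in case (ii). Summing over $0\le j<\lceil\log_2(r_0/\varepsilon)\rceil$ gives both bounds.
\end{proof}

\begin{remark}
Suppose that $\Omega_0$ is bounded, that $X$ is regular on $\Omega_0$, and that {\bf A1} holds at the singularities. These are finitely many by \eqref{eq:growth}. By compactness and the proof of Theorem~\ref{th:conv}(ii), there is $\bar r>0$ such that only full Newton steps are taken once $r_k\le\bar r$. By Remark~\ref{rem:compact}, Theorem~\ref{th:comp} with $\varepsilon=\bar r$ bounds the work done before this happens. Accuracy $\varepsilon$ then costs $O(\log\log(1/\varepsilon))$ further evaluations.
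\end{remark}

\section{Lower Bounds}\label{sec:low}

In this section we show that the leading terms in Theorem~\ref{th:comp} cannot be improved, already for $\M=\R^n$. A \emph{method} knows $p_0,L,\lambda,\rho$ and chooses each evaluation point, anywhere in $\R^n$, as a measurable function of the earlier answers. A randomized method may also use a random seed. Each answer is the germ of $X$ at the chosen point, so it includes the derivatives of all orders.

\begin{theorem}\label{th:low}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\varepsilon\le1/4$, $L=5$, $\lambda=\kappa/5$ and $\rho=1$. For each item below there are $n$ and $p_0\in\R^n$ such that the item holds with fields satisfying $\|X(p_0)\|=1$.
\begin{itemize}
\item[(i)] For every deterministic method there is a $C^\infty$ field satisfying {\bf B1} on $\R^n$ such that $\|X\|>\varepsilon$ at the first $\lfloor e^{c\kappa}\log(1/\varepsilon)\rfloor$ evaluation points.
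\item[(ii)] For every randomized method there is a Lipschitz continuous field satisfying {\bf B2} on $\Omega_0$ such that, with probability at least $1/2$, $\|X\|>\varepsilon$ at the first $\lfloor c\kappa^4\log(1/\varepsilon)\rfloor$ evaluation points.
\item[(iii)] For every randomized method there is a $C^\infty$ field satisfying {\bf B1} on $\R^n$ such that, with probability at least $1/2$, $\|X\|>1/4$ at the first $\lfloor c\kappa^2\rfloor$ evaluation points.
\end{itemize}
\end{theorem}

The proofs use \emph{$\omega$-slow cutoffs}. These are smooth monotone functions $\chi:[0,\infty)\to[0,1]$ with $|t\chi'(t)|\le\omega$. Taking a slowly varying function of $\log t$, one sees that such a cutoff can pass between $0$ and $1$ within any interval $[t_0,t_1]$ with $t_1/t_0$ large enough.

\subsection{Deterministic Methods}

The idea is to make the derivative equal to the identity near every evaluation point. The method is then reduced to a Krylov iteration, for a matrix whose spectrum almost surrounds the origin.

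\begin{proof}[Proof of Theorem~\ref{th:low}(i)]
Put $\delta:=40/\kappa\le1/2$, $k:=\lfloor\frac16e^{1/\delta}\log(1/\varepsilon)\rfloor$ and
\[
\Sigma:=\{x+\mathrm iy:\ |x|\le1,\ |y|\le1\}\setminus\{x+\mathrm iy:\ x<\delta,\ |y|<\delta\}.
\]
Let $Q$ be a real polynomial of degree at most $k$ with $Q(0)=1$, and put $\|Q\|_\Sigma:=\max_\Sigma|Q|$. Three sides of the rectangle $[-1,\delta]\times[-\delta,\delta]$ lie in $\Sigma$. On its left side, $|Q|\le8^k\|Q\|_\Sigma$. Indeed, $\Sigma$ contains the disc $|z-3/4|\le1/4$, the left side lies in $|z-3/4|\le2$, and the maximum principle applies to $Q(z)/(z-3/4)^k$ outside the disc. The harmonic function $2e^{-(x+1)/\delta}\cos(y/\delta)$ is positive on the rectangle and at least $1$ on its left side. Since $\log|Q|$ is subharmonic,
\[
0=\log|Q(0)|\le\log\|Q\|_\Sigma+2k\,e^{-1/\delta}\log8 .
\]
Therefore $\|Q\|_\Sigma\ge\Delta:=\varepsilon^{5/6}>\varepsilon$.

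The integral $\int|Q|^2d\nu$ is convex in $Q$ and linear in $\nu$, and the probability measures on $\Sigma$ form a weak$^*$ compact convex set. By the minimax theorem, one such measure has $\int|Q|^2d\nu\ge\Delta^2$ for all the above $Q$. Only finitely many moments are involved, so by the Carath\'eodory theorem we may take $\nu$ with finitely many atoms $z_i$, of masses $\nu_i$. Let $A:=\mathrm{diag}(z_i)$, viewed as a real normal matrix of order $N$, and let $e_1:=(\sqrt{\nu_i})_i$. Then $\|e_1\|=1$ and $\|Q(A)e_1\|\ge\Delta$ for all these $Q$. As $A$ is non-singular, this forces $e_1,Ae_1,\dots,A^ke_1$ to be linearly independent. Orthonormalize them and complete them to an orthonormal basis $e_1,\dots,e_N$. With $E_j:=\mathrm{span}\{e_1,\dots,e_j\}$, we have
\begin{equation}\label{eq:kry}
AE_j\subset E_{j+1}\quad(j\le k),\qquad\|Ax-e_1\|\ge\Delta\quad(x\in E_k).
\end{equation}

Take $n=N+k$ and $p_0=0$. At the cost of one evaluation, we may assume that the first point is $x_1=0$. While the method runs, we build an isometry $U:\R^N\to\R^n$ with $Ue_j=u_j$, and we put $\hat A:=I+U(A-I)U^*$. Start with any unit vector $u_1$. When the method chooses $x_j$, $j\le k$, take a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j,x_1,\dots,x_j$. Answer with the germ of
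\[
x\mapsto y_j+(x-x_j),\qquad y_j:=\hat Ax_j-u_1 .
\]
At the end, take the remaining $u_i$ orthogonal to all the $x_j$. Then $U^*x_j\in E_j$. By \eqref{eq:kry}, $y_j$ depends only on $x_j,u_1,\dots,u_{j+1}$, so the answers are well defined, and $\|y_j\|\ge\|U^*y_j\|\ge\Delta$.

Let $\chi$ be an $\omega$-slow cutoff that equals $1$ near $0$ and has small support. Summing over the distinct points $x_j$, define
\[
X(x):=\hat Ax-u_1+\sum_j\chi(\|x-x_j\|)(I-\hat A)(x-x_j).
\]
If the support of $\chi$ is small enough, the terms of the sum have disjoint supports. Then $X$ has the announced germs, and every $DX(x)$ lies within $3\omega$ of the segment joining $I$ to $\hat A$. The same holds for convex combinations of these derivatives. For $z\in\Sigma$ and $0\le t\le1$ we have $|1-t+tz|\ge\delta/4$: for $t\le1/4$ the real part is at least $1/2$, and for $t\ge1/4$ we use that $z$ has distance at least $\delta$ from $(-\infty,0]$. Since $\hat A$ is normal with spectrum in $\Sigma$, the choice $\omega=\delta/24$ gives {\bf B1} with $L=5$ and $\lambda=8/\delta=\kappa/5$. Finally, $k-1\ge e^{\kappa/80}\log(1/\varepsilon)$ if $\kappa_0$ is large.
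\end{proof}

These fields are smooth, are regular everywhere and have bounded level sets. So the exponential cost occurs within the class treated in \cite{dOO}.

\subsection{Randomized Methods}

Against a randomized method we reveal a matrix gradually. Write vectors of $(\R^s)^N$ as $x=(x_1,\dots,x_N)$, with blocks $x_i\in\R^s$, and let $e_1$ be the first coordinate vector. Let $B$ be an $s\times s$ matrix with $\|B\|\le1$, acting on each block. A \emph{chain} is a family of matrices $W_1,\dots,W_N$ on $(\R^s)^N$, of norm at most $4$, such that:
\begin{itemize}
\item[(C1)] the nonzero entries of $W_j-B$ lie in its leading $(j+1)\times(j+1)$ blocks;
\item[(C2)] $W_j$ and $W_{j+1}$ have the same first $j-1$ block columns.
\end{itemize}
Put $\W:=\conv\{W_1,\dots,W_N\}$ and $\Delta:=\inf\{\|W_Nx-e_1\|:x_N=0\}$. An $M\times N$ matrix $U$ with orthonormal columns $u_1,\dots,u_N$ induces an isometry $U\otimes I_s:(\R^s)^N\to(\R^s)^M$. We denote it by $U$ as well; it commutes with $B$. For $W\in\W$, set
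\[
W^U:=B+U(W-B)U^*=UWU^*+B(I-UU^*).
\]
The next lemma turns any chain into a hard problem.

\begin{lemma}\label{le:chain}
For every chain and all $\eta,R>0$, there are $M$ and $C^\infty$ maps $Y_U:(\R^s)^M\to(\R^s)^M$ with the following properties.
\begin{itemize}
\item[(i)] For every $z$ there is $W\in\W$ with $Y_U(z)=W^Uz-Ue_1$ and $\|DY_U(z)-W^U\|\le\eta$.
\item[(ii)] For every randomized method there is $U$ such that, on $Y_U$ and with probability at least $1/2$, each of the first $\lfloor N/2\rfloor$ evaluation points satisfies $\|z\|>R$ or $\|Y_U(z)\|\ge\Delta-\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\omega:=\eta/(24N^2)$. For small $\tau>0$ and large $R'$, there are $\omega$-slow cutoffs $\chi$ and $\xi$ such that $\chi=0$ on $[0,2N\tau]$, $\chi=1$ on $[\omega,\infty)$, $\xi=1$ on $[0,R]$ and $\xi=0$ on $[R',\infty)$. Take a smooth $\psi$ with $\psi=0$ on $[0,\tau]$, $0\le\psi'\le1$ and $\psi(t)\ge t-2\tau$. With $x:=U^*z$ and $t_j:=\sum_{i\ge j}\psi(\|x_i\|)$, define
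\[
W(z):=W_1+\xi(\|z\|)\sum_{j<N}\chi(t_j)(W_{j+1}-W_j),\qquad Y_U(z):=W(z)^Uz-Ue_1 .
\]
Since $t_1\ge t_2\ge\cdots$, we have $W(z)\in\W$. By (C2),
\begin{equation}\label{eq:tail}
\|(W_{j+1}-W_j)x\|\le8\min\{\|z\|,\ t_j+2N\tau\}.
\end{equation}
Also $\|\nabla t_j\|\le N$, and $t_j\ge2N\tau$ wherever $\chi'(t_j)\ne0$. So the derivatives of the weights contribute at most $N(8\omega+16N\omega)\le\eta$ to $DY_U$. This proves (i).

If $\|z\|\le R$, then $W_N-W(z)=\sum_j(1-\chi(t_j))(W_{j+1}-W_j)$, and only terms with $t_j\le\omega$ contribute. If also $\|x_N\|<\tau$, then \eqref{eq:tail} gives
\begin{equation}\label{eq:res}
\|Y_U(z)\|\ge\|W(z)x-e_1\|\ge\Delta-16N\omega-4\tau\ge\Delta-\eta .
\end{equation}

Let $Y_U^{(j)}$ be defined like $Y_U$, but with the terms $\psi(\|x_i\|)$, $i\ge j$, deleted. It involves only $W_1,\dots,W_j$, so by (C1) it depends only on $u_1,\dots,u_{j+1}$. It coincides with $Y_U$ near $z$ if $\|z\|>R'$, or if $\|x_i\|<\tau$ for all $i\ge j$.

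Fix the seed of the method and draw $U$ uniformly. For $l\le N/2$, answer at the $l$-th point $z_l$ with the germ of $Y_U^{(2l-1)}$. Then $z_l$ depends only on $u_1,\dots,u_{2l-2}$. Given these vectors, each $u_i$ with $i\ge2l-1$ is uniform on the unit sphere of their orthogonal complement. Hence the conditional mean of $\|(U^*z_l)_i\|^2$ is at most $\|z_l\|^2/(M-N)$. Take $M\ge N+2(NR'/\tau)^2$. By the Markov inequality and a union bound, with probability at least $1/2$ every $z_l$ with $\|z_l\|\le R'$ satisfies $\|(U^*z_l)_i\|<\tau$ for all $i\ge2l-1$. In that event the run coincides with the run on $Y_U$, and \eqref{eq:res} holds at each $z_l$ of norm at most $R$. Averaging over the seed and then selecting $U$ proves (ii).
\end{proof}

The exponent $4$ comes from the following chain. Its residual decays at rate $a^2$, while its convex hull has condition number $O(a^{-1/2})$ on its range.

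\begin{lemma}\label{le:four}
Let $s=2$, $B(x,y):=(y,0)$, $0<a\le1/16$ and $N\ge2$. Let $f_i,f_i'$ be the two coordinate vectors of the $i$-th block, and put $E:=\mathrm{span}\{f_1,\dots,f_N\}$. There is a chain with $\Delta=(1-a^2)^{(N-1)/2}$ such that every $W\in\W$ has range in $E$, has norm at most $1$, and satisfies
\[
\|W^*w\|\ge\frac{\sqrt a}{33}\,\|w\|,\qquad w\in E .
\]
\end{lemma}
\begin{proof}
Put $b:=\sqrt{1-a^2}$ and $v_1:=f_1=e_1$. For $i<N$, define
\[
v_{i+1}:=bv_i+af_{i+1},\qquad q_i:=bf_{i+1}-av_i .
\]
For each $j$, the vectors
\begin{equation}\label{eq:basis}
q_1,\dots,q_{j-1},\ v_j,\ f_{j+1},\dots,f_N
\end{equation}
form an orthonormal basis of $E$. Set
\[
W_jf_i:=\begin{cases}q_i,&i<j,\\-v_j/8,&i=j,\\0,&i>j,\end{cases}
\qquad
W_jf_i':=\begin{cases}0,&i\le j,\\f_i,&i>j.\end{cases}
\]
These matrices have norm at most $1$ and satisfy (C1) and (C2). Moreover, $\Delta=\langle f_1,v_N\rangle=b^{N-1}$.

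Let $W=\sum_j\theta_jW_j$ be a convex combination, and put $d_i:=\sum_{j>i}\theta_j$. For a unit vector $w\in E$, put $\gamma:=\|W^*w\|$ and, with $f_{N+1}:=0$,
\[
\beta_i:=\langle w,v_i\rangle,\qquad\phi_i:=\langle w,f_{i+1}\rangle,\qquad\pi_i:=b\phi_i-a\beta_i .
\]
Computing $\langle w,Wf_i\rangle$ and $\langle w,Wf_{i+1}'\rangle$, we find $\gamma^2=\sum_i(g_i^2+h_i^2)$, where
\[
g_i:=d_i\pi_i-\theta_i\beta_i/8,\qquad h_i:=(1-d_i)\phi_i .
\]
Eliminating $\phi_i$ gives
\begin{equation}\label{eq:elim}
(1-d_i)(ad_i+\theta_i/8)\beta_i=bd_ih_i-(1-d_i)g_i .
\end{equation}
Let $J:=\{j:d_{j-1}\ge1/4,\ d_j\le3/4\}$. Each of the two conditions excludes indices of total weight less than $1/4$, so $\sum_{j\in J}\theta_j\ge1/2$. For $j\in J$,
\[
ad_j+\theta_j/8=ad_{j-1}+(1/8-a)\theta_j\ge a/4+\theta_j/16\ge\sqrt{a\theta_j}/4 .
\]
Together with \eqref{eq:elim}, this yields $a\theta_j\beta_j^2\le256(g_j^2+h_j^2)$. Summing over $J$, we find $j\in J$ with $\beta_j^2\le512\gamma^2/a$.

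Fix this $j$. For $i<j$ we have $d_i\ge1/4$ and $|\beta_i|\le1$, so $|\pi_i|\le4|g_i|+\theta_i/2$. For $i\ge j$ we have $1-d_i\ge1/4$, so $|\phi_i|\le4|h_i|$. Expanding $w$ in the basis \eqref{eq:basis} and using $\sum_i\theta_i^2\le1$, we obtain
\[
1=\sum_{i<j}\pi_i^2+\beta_j^2+\sum_{i\ge j}\phi_i^2\le\frac12+32\gamma^2+\frac{512\gamma^2}{a}\le\frac12+\frac{514\gamma^2}{a}.
\]
Hence $\gamma\ge\sqrt a/33$.
\end{proof}

To use this chain, we add one equation that rules out distant singularities.

\begin{proof}[Proof of Theorem~\ref{th:low}(ii)]
Put $a:=(330/\kappa)^2$, so that $\sigma:=\sqrt a/33=2/\lambda$. Let $N$ be the largest integer with $(1-a^2)^{(N-1)/2}\ge2\varepsilon$. Then
\begin{equation}\label{eq:N}
N\ge a^{-2}\log\frac1{2\varepsilon}\ge\frac{1}{2a^2}\log\frac1\varepsilon .
\end{equation}
Apply Lemma~\ref{le:chain} to the chain of Lemma~\ref{le:four}, with $R=R_0+1$ and $\eta=1/R_0<\varepsilon$, where $R_0$ is large. The map $Y=Y_U$ takes its values in the range $\hat E$ of $B$, on which $B^*$ is isometric. Splitting $w\in\hat E$ into $UU^*w$ and $(I-UU^*)w$, we get
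\begin{equation}\label{eq:sur}
\|(W^U)^*w\|\ge\sigma\|w\|,\qquad w\in\hat E,\ W\in\W .
\end{equation}
For $p=(z,\zeta)\in\R^{2M}\times\R$, define
\[
X(p):=\big(Y(z),\ \|p\|-R_0\big),\qquad p_0:=(0,R_0).
\]
Then $\|X(p_0)\|=1$, the map $Y$ is $2$-Lipschitz, and $X$ is $5$-Lipschitz.

We check {\bf B2} at $p=(z,\zeta)\in\Omega_0$. We have $|\|p\|-R_0|\le1$. Let $p'=(z',\zeta')$ satisfy $\|p'-p\|\le1$, and let $W$ be the matrix that Lemma~\ref{le:chain}(i) assigns to $z'$. Then $\|Y(z')\|\le3$, and so
\[
\|W^Uz\|\le\|W^Uz'\|+1\le\|Y(z')\|+2\le5 .
\]
Also, $p'/\|p'\|$ is within $O(1/R_0)$ of $\hat p:=p/\|p\|$. These estimates pass to convex combinations. So for each $T\in\K_1(p)$ there is $W\in\W$ with $\|W^Uz\|\le5$ such that, for unit vectors $(w,t)\in\hat E\times\R$,
\[
T^*(w,t)=\big((W^U)^*w,\,0\big)+t\hat p+O(1/R_0).
\]
The inner product of the first two terms is $t\langle w,W^Uz\rangle/\|p\|=O(1/R_0)$. By \eqref{eq:sur}, $\|T^*(w,t)\|^2\ge\sigma^2-O(1/R_0)$, with absolute constants. For large $R_0$ this is at least $\sigma^2/4=\lambda^{-2}$. Since $X(p)\in\hat E\times\R$, condition {\bf B2} holds.

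The last component of $X$ does not depend on $U$, so a method for $X$ is a method for $Y$. If $\|z\|>R$, then $\|X(p)\|>1$. If $\|Y(z)\|\ge\Delta-\eta$, then $\|X(p)\|>\varepsilon$. The claim now follows from Lemma~\ref{le:chain}(ii) and \eqref{eq:N}.
\end{proof}

For the last item we need a chain whose convex hull consists of non-singular matrices.

\begin{proof}[Proof of Theorem~\ref{th:low}(iii)]
Let $s=1$, $B=1$ and $N:=\lfloor(\kappa/300)^2\rfloor$. With $e_{N+1}:=0$, define
\[
Ae_i:=N^{-1/2}e_1+N^{-1}(e_2+\dots+e_i)-e_{i+1},
\]
so that $\|A\|\le3$. Let $W_j$ have the first $j$ columns of $A$ and the remaining columns of $I$. This is a chain. The vector with $w_1=1$ and $w_{i+1}=N^{-1/2}(1+1/N)^{i-1}$ has norm less than $3$ and is orthogonal to $Ae_1,\dots,Ae_{N-1}$. Hence $\Delta\ge1/3$.

Every $W\in\W$ equals $AD+I-D$, where $D=\mathrm{diag}(d_i)$ and $1=d_1\ge\dots\ge d_N\ge0$. We claim that $\|w\|\le30\sqrt N\|W^*w\|$ for all $w$. By continuity, we may assume $d_N>0$. Put $g:=W^*w$, $y_1:=N^{-1/2}w_1$, $y_i:=w_i$ for $2\le i\le N$, and $y_{N+1}:=0$. Then
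\[
g_i/d_i=b_i-y_{i+1}+q_iy_i,\qquad b_i:=y_1+N^{-1}(y_2+\dots+y_i),\qquad q_i:=1/d_i-1 .
\]
Multiply by $\delta_i:=y_i-y_{i+1}$ and sum by parts. Since $q_1=0$, this gives
\[
\sum_i\frac{g_i\delta_i}{d_i}=\frac{\|w\|^2}{2N}+\sum_i\frac{\delta_i^2}{2d_i}+\frac12\sum_{i\ge2}(q_i-q_{i-1})y_i^2 .
\]
The last sum is non-negative, and therefore
\begin{equation}\label{eq:en}
\|w\|^2\le N\sum_ig_i^2/d_i .
\end{equation}
To remove the weights, let $J:=\{i:d_i<1/8\}$. The principal submatrix of $W^*=I+D(A^*-I)$ indexed by $J$ is within $1/2$ of the identity. So there is $w'$ supported on $J$, with $\|w'\|\le2\|g\|$, such that $W^*(w-w')$ vanishes on $J$. This last vector has norm at most $9\|g\|$. Applying \eqref{eq:en} to $w-w'$ gives $\|w\|\le(2+9\sqrt{8N})\|g\|$, which proves the claim.

Let $X=Y_U$ be given by Lemma~\ref{le:chain} with $\eta=1/(60\sqrt N)$ and $R=2\lambda$, and let $p_0=0$. Every convex combination of derivatives of $X$ has least singular value at least $1/(60\sqrt N)\ge1/\lambda$ and norm at most $5$. So {\bf B1} holds, and $\|X(z)\|\ge\|z\|/\lambda-1>1$ for $\|z\|>R$. Since $\Delta-\eta>1/4$, Lemma~\ref{le:chain}(ii) completes the proof.
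\end{proof}

\section{Conclusions}\label{sec:con}

The nonsmooth Newton method on a Riemannian manifold can be globalized without a differentiable merit function and without loss of its local order. The dimension-free cost of the global phase is $2^{\Theta(\kappa)}\log(1/\varepsilon)$ for deterministic methods under {\bf B1}, and $\Theta(\kappa^4\log(1/\varepsilon))$ for randomized methods under {\bf B2}. In particular, randomization gives an exponential gain on regular fields.

Some questions are not settled here. The fields in Theorem~\ref{th:low}(ii) have singular derivatives, and under {\bf B1} we know only that the optimal randomized exponent lies between $2$ and $4$. The terms involving $\rho$ in Theorem~\ref{th:comp} are not claimed to be optimal. Finally, the lower bounds use dimensions that grow with $\kappa$ and $1/\varepsilon$, so they leave room for better estimates in a fixed dimension.

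\end{document}
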